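\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\E}{\mathrm{e}}
\newcommand{\n}{\mathbf{n}}
\newcommand{\m}{\mathbf{m}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{A two-term Weyl law for generic banded multilevel\\ symmetrized and Hermitian block Toeplitz matrices}
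\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The eigenvalues of the real symmetrized $k$-level Toeplitz matrices $Y_\n T_\n[f]$ are known to be distributed as $\pm|f|$. This gives the leading term of the eigenvalue counting function. In this paper we determine the second term. Let $k\ge2$ and let $f$ be a trigonometric polynomial with real Fourier coefficients. Assume that there is at most one complex $\mu$ for which the Laurent polynomial $|f|^2-\mu$ has a repeated factor or a factor that omits a variable. This holds for generic coefficients. Then, at every threshold outside a countable set, the counting function divided by the matrix-size has an explicit correction of order $h=1/n_1+\dots+1/n_k$, with remainder $o(h)$. At the noncritical thresholds of this kind in the range of $\pm|f|$, this locates the individual eigenvalues up to $o(h)$. No monotonicity or separability of the symbol is required, and the sizes $n_i$ may grow at unrelated rates. We prove the same law for Hermitian multilevel block Toeplitz matrices under the corresponding hypothesis, and we show that it can fail on the whole spectrum if two such values $\mu$ are allowed.
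\end{abstract}

\section{Introduction}

Much of what is known about the spectrum of a large Toeplitz matrix is read off its generating function, and this information guides the analysis of iterative solvers \cite{GS,Tilli,Tyr}. A real Toeplitz matrix $T_n[f]$ becomes symmetric when it is multiplied by the anti-identity matrix $Y_n$, and Pestana and Wathen \cite{PW} used this fact to solve nonsymmetric systems by MINRES. The eigenvalues of $Y_nT_n[f]$ are distributed as $\pm|f|$ \cite{FFHMS,MP1}. Ferrari, Furci, and Serra-Capizzano \cite{FFS} and Mazza and Pestana \cite{MP2} proved the same for the $k$-level matrices $Y_\n T_\n[f]$ of size $N(\n)=n_1\cdots n_k$.

A distribution result counts the eigenvalues below a threshold up to an error $o(N(\n))$. The experiments in \cite{FFS} point to a finer question, since they compare single eigenvalues with samples of $\pm|f|$. Conditions under which the error in such a comparison tends to zero are given in \cite{B1,B2}. The leading term of the error is known for unilevel Hermitian matrices with a simple-loop symbol, that is, one that increases and decreases once per period \cite{BBGM,DIK}. Expansions of this kind underlie the matrix-less eigensolvers \cite{EGS}. In one level some restriction of this sort is needed: for instance, all eigenvalues of $T_{2n}[\cos2\theta]$ are double.

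In several dimensions, boundary terms are known for traces of \emph{smooth} functions of truncated convolutions; see \cite{Dietlein,Thorsen} and the references therein. A fixed smooth function does not detect how the eigenvalues are arranged on the scale $1/n_i$, which is the scale of the correction we seek. The same gap separates heat trace expansions from Weyl's two-term conjecture for the Laplacian. The latter was proved by Ivrii \cite{Ivrii} under the assumption that periodic billiard trajectories are negligible, following the boundaryless case in \cite{DG}. For rays that split on reflection, as they do for a non-monotone symbol, see \cite{SV}. Weyl asymptotics for difference operators on a whole scaled lattice are studied in \cite{KRR}.

The aim of this paper is to prove a two-term law for multilevel Toeplitz matrices, with no dynamical assumption left to verify. Let $\nu(A,\lambda)$ be the number of eigenvalues of $A$ smaller than $\lambda$, and let $\rho$ be the distribution function of $\pm|f|$. Suppose that $k\ge2$, that $f$ is a trigonometric polynomial with real coefficients, and that $|f|^2$ has at most one \emph{degenerate value} (Definition \ref{def:deg}). We show that, for all $\lambda$ outside a countable set and all $\lambda_\n\to\lambda$,
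\begin{equation}\label{eq:intro}
\frac{\nu(Y_\n T_\n[f],\lambda_\n)}{N(\n)}=\rho(\lambda_\n)+\sum_{i=1}^k\frac{b_i(\lambda)}{n_i}+o\Big(\sum_{i=1}^k\frac1{n_i}\Big),
\end{equation}
with explicit functions $b_i$. The hypothesis is algebraic, and it holds for generic and for separable $f$. Formula \eqref{eq:intro} comes from a theorem on Hermitian block Toeplitz matrices, which also covers ordinary Hermitian multilevel Toeplitz matrices. We know of no earlier two-term counting law for these matrices that dispenses with both tensor structure and monotonicity.

The proof reduces the count to the inertia of a boundary matrix, as in capacitance matrix methods \cite{BDGG} and in Friedlander's use of the Dirichlet-to-Neumann map \cite{Fried}. In the Fourier basis this matrix is close to a sparse one, in the sense of approximating classes of sequences \cite{GS}. A monodromy argument, which takes the place of the non-periodicity assumption, shows that the limiting moments do not change when $\lambda$ moves by $O(\sum_i1/n_i)$. This invariance forces the limit distribution to be a mixture of Cauchy laws, a mechanism related to the one found by Aizenman and Warzel \cite{AW} for scalar Herglotz functions.

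Section \ref{sec:prel} introduces the notation and the second coefficient. Section \ref{sec:main} proves the counting law and its consequences for individual eigenvalues. Section \ref{sec:further} shows that the hypothesis is generic and that two degenerate values cannot be allowed. Section \ref{sec:ex} works out examples, and Section \ref{sec:concl} contains conclusions and open problems.

\section{Preliminaries on multilevel Toeplitz matrices}\label{sec:prel}

Throughout, $k\ge2$, $\iota^2=-1$, $\T=\R/2\pi\Z$, and tori carry the normalized Lebesgue measure. For $\n=(n_1,\dots,n_k)$ we put
\[
N(\n)=n_1\cdots n_k,\qquad h=\frac1{n_1}+\dots+\frac1{n_k},
\]
and $\n\to\infty$ means $\min_in_i\to\infty$. Note that $N(\n)h\to\infty$. For a matrix $X$ we write $\re X=(X+X^*)/2$ and $\im X=(X-X^*)/2\iota$, and $\|X\|_2$ is the Frobenius norm.

A trigonometric polynomial with $p\times p$ coefficients,
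\[
F(\theta)=\sum_{|j_1|\le r_1,\dots,|j_k|\le r_k}\hat F_{j}\,\E^{\iota\langle j,\theta\rangle},\qquad r_1,\dots,r_k\ge1,
\]
generates the multilevel block Toeplitz matrices $T_\n[F]=[\hat F_{a-b}]$, where $a,b$ run through a box in $\Z^k$ with sides $n_1,\dots,n_k$. The letter $F$ always denotes a Hermitian-valued symbol. Its distribution function is
\[
\rho_F(\lambda)=\int_{\T^k}\nu(F(\theta),\lambda)\,d\theta .
\]

Let $Y_\n=Y_{n_1}\otimes\dots\otimes Y_{n_k}$. A \emph{symmetry} of $F$ is a Hermitian unitary matrix $J$ such that $JF(\theta)J=F(-\theta)$. In this case $Y_\n\otimes J$ commutes with $T_\n[F]$, and we write $T^\pm_\n[F]$ for the restriction of $T_\n[F]$ to the eigenspace of $Y_\n\otimes J$ with eigenvalue $\pm1$.

\begin{lemma}\label{lem:dil}
Let $f$ be a scalar trigonometric polynomial with real coefficients, and let
\begin{equation}\label{eq:dil}
F=\begin{bmatrix}0&\bar f\\ f&0\end{bmatrix},\qquad J=\begin{bmatrix}0&1\\1&0\end{bmatrix}.
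\end{equation}
Then $J$ is a symmetry of $F$, and $Y_\n T_\n[f]$ is unitarily similar to $T_\n^+[F]$.
\end{lemma}

\begin{proof}
The first claim follows from $f(-\theta)=\overline{f(\theta)}$. Put $T=T_\n[f]$ and $Y=Y_\n$, so that $T^{\mathsf T}Y=YT$. After a permutation of the coordinates, the eigenspace consists of the vectors $(x,Yx)$. Such a vector is mapped by $T_\n[F]$ to $(T^{\mathsf T}Yx,Tx)=(YTx,Y\,YTx)$.
\end{proof}

With $z_i=\E^{\iota\theta_i}$, the determinant
\[
D(z,\mu)=\det(F-\mu I)
\]
is a Laurent polynomial in $z\in(\C^*)^k$ and a polynomial in $\mu$. We also write it as $D(\theta,\mu)$. It is real for real $\theta$ and $\mu$, so the extreme powers of $z_i$ in $D$ are $z_i^{d_i}$ and $z_i^{-d_i}$ for some $d_i$. Factorizations are taken in the ring of Laurent polynomials, whose units are the monomials.

\begin{definition}\label{def:deg}
A number $\mu\in\C$ is \emph{nondegenerate} for $F$ if
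\begin{enumerate}
\item[(a)] for every $i$, both $z_i^{d_i}$ and $z_i^{-d_i}$ occur in $D(\cdot,\mu)$;
\item[(b)] no irreducible factor of $D(\cdot,\mu)$ is repeated;
\item[(c)] no irreducible factor of $D(\cdot,\mu)$ is, up to a monomial, independent of one of the variables.
\end{enumerate}
Otherwise $\mu$ is a \emph{degenerate value} of $F$.
\end{definition}

For a scalar symbol that depends on every variable, (a) always holds.

A \emph{line in direction $i$}, in $\T^k$ or in $(\C^*)^k$, is a set on which all coordinates but the $i$th are fixed. We label it by the fixed coordinates, $y\in\T^{k-1}$ or $w\in(\C^*)^{k-1}$, and we identify $y$ with $w=\E^{\iota y}$. A line is \emph{good} for $\mu$ if the restriction of $D(\cdot,\mu)$ to it has exactly $2d_i$ distinct zeros in $\C^*$. These zeros are then simple. If $\mu$ is nondegenerate, the extreme coefficients and the discriminant in $z_i$ are not identically zero. Hence the lines that are not good form a proper algebraic subset of $(\C^*)^{k-1}$, which meets $\T^{k-1}$ in a closed null set.

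Given $\lambda\in\R$, let $\mathcal U\subset\T^k$ be the open set on which the eigenvalue of $F(\theta)$ closest to $\lambda$ is unique and simple. Call this eigenvalue $g(\theta)$ and its eigenprojection $P(\theta)$. Both are real-analytic on $\mathcal U$. Put
\[
\mathcal U_i=\{\theta\in\mathcal U:\ \partial_ig(\theta)\ne0\}.
\]
The differential of the determinant vanishes at a matrix of corank at least two. Therefore $D(\theta,\lambda)=0\ne\partial_iD(\theta,\lambda)$ holds exactly when $\theta\in\mathcal U_i$ and $g(\theta)=\lambda$.

The second coefficient is built from the following matrices of fixed order $pr_i$. Let $v_i(x)=(1,\E^{-\iota x},\dots,\E^{-\iota(r_i-1)x})^{\mathsf T}$. For $\im\zeta>0$, integrate over the line $y$ in direction $i$ to define
\begin{equation}\label{eq:G}
G_i(y,\zeta)=\int_\T v_i(\theta_i)v_i(\theta_i)^*\otimes(F(\theta)-\zeta I)^{-1}\,d\theta_i .
\end{equation}
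This is the unilevel block Toeplitz matrix with $r_i$ block rows generated by the resolvent on that line. Its imaginary part is positive definite.

\begin{lemma}\label{lem:G}
The function $G_i$ extends analytically to a neighbourhood of every real pair $(y,\lambda)$ such that $y$ is good for $\lambda$. There $\im G_i(y,\lambda)\ge0$, and $\re G_i(y,\lambda)$ is the principal value of \eqref{eq:G}. For all nondegenerate real $\lambda$ outside a countable set, $G_i(y,\lambda)$ is invertible for almost every $y$.
\end{lemma}

\begin{proof}
Near a zero of $D(\cdot,\lambda)$ on the line, the resolvent is $P/(g-\zeta)$ plus an analytic function. For $\im\zeta>0$, the pole in $\theta_i$ lies on the side of the real axis given by the sign of $\partial_ig$. Indenting the contour to the other side gives the extension. The half-residues are skew-Hermitian, which gives the formula for $\re G_i$.

Cover the open set of good pairs by countably many open boxes $Q\times I$, and choose $y_0\in Q$ in each. Since $G_i$ is invertible for $\im\zeta>0$, the function $\det G_i(y_0,\cdot)$ has only isolated zeros in $I$. At every other $\lambda\in I$, the analytic function $\det G_i(\cdot,\lambda)$ is nonzero almost everywhere on $Q$.
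\end{proof}

\begin{definition}\label{def:beta}
If $\lambda\in\R$ is nondegenerate and $G_i(y,\lambda)$ is invertible for almost every $y$, we set
\begin{equation}\label{eq:beta}
\beta_i(\lambda)=r_i\,\rho_F(\lambda)-\frac1\pi\int_{\T^{k-1}}\sum_{\gamma}\arg\gamma\ dy .
\end{equation}
Here $\gamma$ runs through the eigenvalues of $G_i(y,\lambda)$, with multiplicity, and $\arg\gamma\in[0,\pi]$.
\end{definition}

We shall also use the following form of the usual splitting into small rank plus small norm.

\begin{lemma}\label{lem:acs}
Let $X,X'$ be matrices of order at most $cS$ with $\im X,\im X'\ge0$. Let $E$ be unitary and $\im\omega>0$. If $X-X'=R+Q$ with $\rank R\le\delta S$ and $\|Q\|_2^2\le\delta^2S$, then
\[
\big|\tr E(X+\omega)^{-1}-\tr E(X'+\omega)^{-1}\big|\le C\delta S,
\]
where $C$ depends only on $c$ and $\omega$.
\end{lemma}

\begin{proof}
Both inverses have norm at most $1/\im\omega$, and their difference is $\Delta=-(X+\omega)^{-1}(R+Q)(X'+\omega)^{-1}$. Let $\Pi$ be the orthogonal projection onto the range of $(X+\omega)^{-1}R$. The trace norm of $\Pi\Delta$ is at most $2\delta S/\im\omega$. That of $(I-\Pi)\Delta$ is at most $\sqrt{cS}\,\|Q\|_2/(\im\omega)^2$.
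\end{proof}

\section{Main results}\label{sec:main}

We first introduce a nonresonance property and prove, in Theorem \ref{thm:mono}, that it follows from the hypothesis on degenerate values. Three lemmas then turn this property into spectral information. The counting laws are Theorems \ref{thm:main} and \ref{thm:flip}.

When a wave is reflected by a face of the box, only one coordinate of its frequency changes. This motivates the next definition.

\begin{definition}\label{def:chain}
Let $q\ge1$ and $i_1,\dots,i_q\in\{1,\dots,k\}$. A \emph{chain} of type $(i_1,\dots,i_q)$ is a point $x=(y,x_1,\dots,x_q)\in\T^{k-1}\times\T^q$. It determines points $\theta^1,\dots,\theta^q\in\T^k$ as follows. The point $\theta^1$ lies on the line $y$ in direction $i_1$ and has $i_1$th coordinate $x_1$. The point $\theta^j$ is obtained from $\theta^{j-1}$ by replacing its $i_j$th coordinate with $x_j$.

The chain is \emph{transversal at level} $\lambda\in\R$ if $D(\theta^j,\lambda)=0\ne\partial_{i_j}D(\theta^j,\lambda)$ for all $j$. By the implicit function theorem, the nearby transversal chains at nearby levels $\mu$ then form a real-analytic family $x=X(y,\mu)$, which we lift to $\R^{k-1+q}$.

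We call $\lambda$ \emph{nonresonant} if the following holds for every such local family and every $\alpha\in\R^{k-1+q}$: if $\langle\alpha,X(y,\lambda)\rangle$ is constant in $y$, then $\langle\alpha,X(y,\mu)\rangle$ is constant in $(y,\mu)$.
\end{definition}

\begin{theorem}\label{thm:mono}
If $F$ has at most one degenerate value, then all real $\lambda$ outside a countable set are nonresonant.
\end{theorem}

\begin{proof}
Choose $\mu_0\in\C$ so that every $\mu\ne\mu_0$ is nondegenerate. The transversal chains of all types and at all real levels are covered by countably many families $X$, each defined on an open box $Q\times I$. Fix one of them.

\emph{Step 1. If $a\in\Z^{k-1+q}$ and $c(\mu)=\exp(\iota\langle a,X(y,\mu)\rangle)$ does not depend on $y$, then $c$ is constant.}

Chains also make sense in $(\C^*)^k$ and at complex levels. Let $\Omega$ be the set of pairs $(w,\mu)\in(\C^*)^{k-1}\times\C$ with the following property: the line $w$ in direction $i_1$ is good for $\mu$, the lines in direction $i_2$ through its zeros are good, and so on up to direction $i_q$. The set $\Omega$ is open. The complex chains that start from $w$ at level $\mu$ form a finite holomorphic covering of $\Omega$, and their coordinates are algebraic functions that do not vanish.

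We claim that, for $\mu\ne\mu_0$, the section $\Omega_\mu=\{w:(w,\mu)\in\Omega\}$ contains the complement of a proper algebraic set. Let $V=\{D(\cdot,\mu)=0\}$, and let $\pi_i:V\to(\C^*)^{k-1}$ forget the $i$th coordinate. By Definition \ref{def:deg}(c), the image under $\pi_i$ of each irreducible component of $V$ is dense. So if $Z$ is a proper algebraic set, then $\pi_i^{-1}(Z)$ has dimension at most $k-2$, and $\pi_l(\pi_i^{-1}(Z))$ lies in a proper algebraic set for every $l$. Applying this repeatedly to the sets of lines that are not good proves the claim. In particular, $\Omega_\mu$ is connected and contains almost every point of $\T^{k-1}$.

Choose $(y_1,\mu_1)\in Q\times I$ with $\mu_1\ne\mu_0$ and $(\E^{\iota y_1},\mu_1)\in\Omega$. Near this point $X$ is a sheet of the covering, and $c$ is a monomial in the coordinates of the chain. This monomial continues along every path in $\Omega$. It never vanishes, and by the identity theorem it remains independent of $w$.

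Now take any path in $\C\setminus\{\mu_0\}$ that starts at $\mu_1$. It can be cut into finitely many arcs such that, on each arc, one fixed $w$ belongs to all the sections $\Omega_\mu$. At a junction we move from one $w$ to the next inside the connected set $\Omega_\mu$, which does not change the germ of $c$. Thus $c$ is an algebraic function that continues holomorphically, without zeros, along every path in $\C\setminus\{\mu_0\}$.

For some integer $d\ge1$, the function $c(\mu_0+t^d)$ is therefore rational in $t$ and has no zeros or poles in $\C^*$. Hence $c(\mu)=c_0(\mu-\mu_0)^e$ with $e$ rational. Since $|c|=1$ on the real interval $I$, we get $e=0$.

\emph{Step 2. Real coefficients.}
If $a\in\Z^{k-1+q}$ and $\nabla_y\langle a,X\rangle\not\equiv0$, then this gradient vanishes on all of $Q\times\{\mu\}$ only for isolated values of $\mu$. Let $\lambda$ avoid these values for all $a$ and all the chosen families. This excludes a countable set.

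Suppose that $\langle\alpha,X(\cdot,\lambda)\rangle$ is constant. Write $\alpha=\sum_l\alpha_la^{(l)}$, with integer vectors $a^{(l)}$ and rationally independent real numbers $\alpha_l$. We use a standard residue argument, as in \cite{Ax}. Fix all coordinates of $y$ but one, say $y_j$. The functions $u_l=\exp(\iota\langle a^{(l)},X(y,\lambda)\rangle)$ are algebraic in $\E^{\iota y_j}$, so they are meromorphic on a common compact Riemann surface. They satisfy $\sum_l\alpha_l\,du_l/u_l=0$. Taking residues gives $\sum_l\alpha_l\operatorname{ord}u_l=0$ at every point. So no $u_l$ has a zero or a pole, and each is constant.

Consequently each $\langle a^{(l)},X(\cdot,\lambda)\rangle$ is constant. By the choice of $\lambda$, the function $\langle a^{(l)},X\rangle$ is independent of $y$ at every level, and by Step 1 it is constant. Hence so is $\langle\alpha,X\rangle$.
\end{proof}

For the next three lemmas, fix a real $\lambda$ that is nondegenerate and nonresonant, a sequence $\n\to\infty$, and real numbers $\lambda_\n\to\lambda$. Put
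\[
m_i=n_i+r_i,\qquad S=N(\m)h,\qquad \Gamma=\prod_{i=1}^k\Big(\frac{2\pi}{m_i}\Z\Big/2\pi\Z\Big),\qquad t(\theta)=\frac{g(\theta)-\lambda_\n}{h}.
\]
We assume that $1/(hm_i)\to\epsilon_i\in[0,1]$ for every $i$, which holds along a subsequence. A \emph{grid chain} is a chain whose points all lie in $\Gamma$. For a chain $x$ we write $t(x)=(t(\theta^1),\dots,t(\theta^q))$, and $\mathbf 1=(1,\dots,1)$.

\begin{lemma}\label{lem:shift}
Fix a type $(i_1,\dots,i_q)$. Let $\Psi(x,t)$ be smooth, with compact support in $\{x:\theta^j\in\mathcal U_{i_j}\text{ for all }j\}\times\R^q$. Let $\Lambda$ be an integer matrix with $d$ rows, let $\Lambda x$ be reduced to $(-\pi,\pi]^d$, and let $b\in C_c^\infty(\R^d)$. Let $Z_\n(s)$ be the average over all grid chains of $h^{-q}\Phi_\n(x)$, where
\[
\Phi_\n(x)=\Psi\big(x,t(x)-s\mathbf 1\big)\,b(\Lambda x/h).
\]
Then $Z_\n(s)-Z_\n(0)\to0$ for every $s\in\R$.
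\end{lemma}

\begin{proof}
By a partition of unity, we may assume that $\Psi$ is supported close to a transversal chain at level $\lambda$; the remaining piece contributes nothing for large $\n$. There the map $x\mapsto(y,g(\theta^1),\dots,g(\theta^q))$ has an invertible triangular Jacobian. Let $\tilde X$ be its analytic inverse on a box, so that $X(y,\mu)=\tilde X(y,\mu\mathbf 1)$.

The function $\Phi_\n$ has Lipschitz constant $O(1/h)$. Any $O(h)$-neighbourhood of its support has measure $O(h^q)$, and so contains a proportion $O(h^q)$ of the grid chains. Let $\kappa$ be a smooth probability density supported in the unit ball, and let $0<\delta<1$. Convolving $\Phi_\n$ with $\kappa$ rescaled to radius $\delta h$ changes $Z_\n(s)$ by $O(\delta)$. By Poisson summation,
\begin{equation}\label{eq:poisson}
Z_\n(s)=\sum_{a\in\Z^{k-1+q}}\hat\kappa(\delta h\xi)\,h^{-q}\hat\Phi_\n(\xi)+O(\delta),
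\end{equation}
where $\xi$ is obtained by multiplying each entry of $a$ by the $m_i$ of its direction. We have $h|\xi|\ge|a|$ and $h^{-q}\hat\Phi_\n=O(1)$, so the series converges uniformly in $\n$. It is thus enough to compare the terms at $s$ and at $0$ for a fixed $a$.

If $a$ has a nonzero entry in a direction with $\epsilon_i=0$, then $\hat\kappa(\delta h\xi)\to0$. Otherwise $\alpha_\n=h\xi$ tends to a limit $\alpha$. In the integral $h^{-q}\hat\Phi_\n(\xi)$ we pass to the variables $y$ and $\tau=t(x)-s\mathbf 1$, which stay in a fixed compact set. The Jacobian absorbs the factor $h^{-q}$, and uniformly
\begin{equation}\label{eq:taylor}
x=X(y,\lambda_\n+hs)+h\,X'(y)\tau+o(h),
\end{equation}
where $X'(y)$ is the derivative of $\tilde X$ in its last $q$ variables at $(y,\lambda\mathbf 1)$.

If $\Lambda X(\cdot,\lambda)$ is not identically zero modulo $2\pi$, then it is nonzero almost everywhere. In that case $b(\Lambda x/h)\to0$ almost everywhere, and the term tends to zero. Otherwise, nonresonance applied to the rows of $\Lambda$ gives $\Lambda X\equiv0$ modulo $2\pi$, and so $b(\Lambda x/h)\to b(\Lambda X'(y)\tau)$ uniformly. Integrating in $\tau$, we obtain
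\[
h^{-q}\hat\Phi_\n(\xi)=\int\exp\Big(-\frac\iota h\big\langle\alpha_\n,X(y,\lambda_\n+hs)\big\rangle\Big)A(y)\,dy+o(1),
\]
where $A$ is smooth, compactly supported, and independent of $\n$ and $s$.

Suppose that $\langle\alpha,X(\cdot,\lambda)\rangle$ is not constant. Its gradient is then nonzero almost everywhere, and $A$ can be approximated in $L^1$ by smooth functions supported where this gradient is nonzero. The phases $\langle\alpha_\n,X(\cdot,\lambda_\n+hs)\rangle$ converge to $\langle\alpha,X(\cdot,\lambda)\rangle$ in $C^2$, so an integration by parts shows that the integral tends to zero.

Suppose instead that $\langle\alpha,X(\cdot,\lambda)\rangle$ is constant. By nonresonance $\langle\alpha,X\rangle$ is constant, and hence
\[
\big\langle\alpha_\n,X(y,\lambda_\n+hs)-X(y,\lambda_\n)\big\rangle=O(h|\alpha_\n-\alpha|)=o(h).
\]
So the integrals at $s$ and at $0$ differ by $o(1)$. Letting $\delta\to0$ in \eqref{eq:poisson} completes the proof.
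\end{proof}

We record a consequence of the case $q=1$, $\Lambda=0$, $b(0)=1$. Let $K\subset\mathcal U_i$ be compact, and let $\Psi$ be smooth with compact support in $K\times\R$. Then
\begin{equation}\label{eq:mean}
\limsup_{\n}\frac1S\Big|\sum_{\theta\in\Gamma}\Psi(\theta,t(\theta))\Big|\le C_K\sup_\theta\Big|\int_\R\Psi(\theta,t)\,dt\Big|.
\end{equation}
Indeed, $K$ contains $O(S)$ grid points with $t(\theta)$ in any given unit interval. By the lemma and dominated convergence, we may replace $Z_\n(0)$ by the mean of $Z_\n(s)$ over $[-L,L]$. This mean is bounded by the right side of \eqref{eq:mean} plus $O(1/L)$, and we let $L\to\infty$.

We also need cutoffs that remove the lines which are not good. Given $\delta>0$, choose smooth functions $\chi_i:\T^{k-1}\to[0,1]$, supported on lines in direction $i$ that are good for $\lambda$, and equal to $1$ outside a closed set of measure less than $\delta$. For large $\n$, at most $\delta N(\m)/m_i$ grid lines in direction $i$ have $\chi_i\ne1$. We regard $\chi_i$ also as a function on $\T^k$. For a small $\eta>0$, the set
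\[
K_i=\{\theta\in\operatorname{supp}\chi_i:\ F(\theta)\text{ has an eigenvalue in }[\lambda-\eta,\lambda+\eta]\}
\]
is a compact subset of $\mathcal U_i$, on which $g$ is the only eigenvalue in that interval. It meets each line in direction $i$ in at most $2d_i$ arcs, and $|\partial_ig|$ is bounded below on them.

Let $e_\theta=N(\m)^{-1/2}(\E^{-\iota\langle a,\theta\rangle})_a$, where $a$ runs through $\prod_i\Z/m_i\Z$, and consider the block circulant matrix
\[
\mathcal C=\sum_{\theta\in\Gamma}e_\theta e_\theta^*\otimes F(\theta).
\]
Its principal submatrix on the box $\{a:r_i\le a_i<m_i\text{ for all }i\}$ is $T_\n[F]$.

\begin{lemma}\label{lem:circ}
We have $\nu(\mathcal C,\mu)=N(\m)\rho_F(\mu)+O(S)$ uniformly in $\mu\in\R$, and
\[
\nu(\mathcal C,\lambda_\n)=N(\m)\rho_F(\lambda_\n)+o(S).
\]
\end{lemma}

\begin{proof}
Write $\nu(\theta)=\nu(F(\theta),\mu)$. On a line, $\nu$ can change only at the zeros of the first of $D,\partial_\mu D,\partial_\mu^2D,\dots$ that does not vanish identically there. So its variation on a line is bounded independently of the line and of $\mu$.

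For $u\in[-\pi,\pi]^k$, put $\sigma=(u_i/m_i)_i$ and
\[
\Delta(\theta)=2\nu(\theta)-\nu(\theta+\sigma)-\nu(\theta-\sigma).
\]
The mean over $u$ of $\sum_{\theta\in\Gamma}\Delta(\theta)$ is $2\nu(\mathcal C,\mu)-2N(\m)\rho_F(\mu)$. Split each difference $\nu(\theta\pm\sigma)-\nu(\theta)$ into $k$ increments, changing one coordinate at a time. Along a grid line in direction $i$, the moduli of the $i$th increments have a bounded sum. Thus $\sum_\theta|\Delta(\theta)|=O(S)$, which proves the first claim.

Now let $\mu=\lambda_\n$. By dominated convergence, it suffices to prove $\sum_\theta\Delta(\theta)=o(S)$ for fixed $u$. Use the partition of unity
\[
1=\prod_i(1-\chi_i)+\sum_i\phi_i,\qquad \phi_i=\chi_i\prod_{j<i}(1-\chi_j).
\]
The first piece contributes $O(\delta S)$, by the same estimate restricted to the lines with $\chi_i\ne1$.

For large $\n$, the function $\phi_i\Delta$ is supported in $K_i$. Let $H$ be the indicator of $(-\infty,0)$, and let $c(\theta)=\sum_l\epsilon_lu_l\partial_lg(\theta)$. On $K_i$ we have $t(\theta\pm\sigma)=t(\theta)\pm c(\theta)+o(1)$, and therefore
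\[
\Delta=2H(t)-H(t+c)-H(t-c)
\]
unless $t$ is within $o(1)$ of $\pm c$. The right side has integral zero in $t$. Hence $\phi_i\Delta$ lies between two smooth functions of $(\theta,t)$ whose integrals in $t$ are as small as we wish, and which are supported over a fixed compact subset of $\mathcal U_i$. By \eqref{eq:mean}, its sum is $o(S)$. Finally let $\delta\to0$.
\end{proof}

The complement of the box is the union of the $k$ slabs $\{a:0\le a_i<r_i\}$. Let $\mathcal B$ be the orthogonal direct sum of the $k$ spaces of $\C^p$-valued functions on these slabs. Let $B$ extend the $k$ functions by zero and add them. The \emph{boundary matrix} is
\[
M(\zeta)=B^*(\mathcal C-\zeta I)^{-1}B .
\]
Its order is $pN(\m)\sum_ir_i/m_i=O(S)$, and $\im M(\zeta)\ge0$ for $\im\zeta\ge0$.

Apply the discrete Fourier transform along each slab. Then $\mathcal B$ has one block $\C^{r_i}\otimes\C^p$ for each line $\ell$ of $\Gamma$, where $i$ is the direction of $\ell$. The vector $e_\theta$ restricts to $m_i^{-1/2}v_i(\theta_i)$ on each of the $k$ lines through $\theta$, and to zero on the others. For a matrix-valued function $R$, define $\mathcal M[R]$ by the blocks
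\begin{equation}\label{eq:blocks}
\mathcal M[R]_{\ell\ell'}=\frac1{\sqrt{m_im_{i'}}}\sum_{\theta\in\ell\cap\ell'}v_i(\theta_i)v_{i'}(\theta_{i'})^*\otimes R(\theta),
\end{equation}
where $i'$ is the direction of $\ell'$. In this basis $M(\zeta)=\mathcal M[(F-\zeta I)^{-1}]$.

If $F$ has a symmetry $J$, combine it with the reflection $a_i\mapsto r_i-1-a_i$, $i=1,\dots,k$. The resulting involution commutes with $\mathcal C$, acts as $Y_\n\otimes J$ on the box, and preserves each slab. It induces a unitary involution $U$ of $\mathcal B$ that commutes with $M(\zeta)$. The operator $U$ maps the block of $\ell$ to the block of $-\ell$, through a matrix that is a smooth function of $\ell$ independent of $\n$. At most $k2^{k-1}$ lines satisfy $\ell=-\ell$.

\begin{lemma}\label{lem:bdry}
Suppose that $\lambda_\n$ is not an eigenvalue of $\mathcal C$, and let $\im\omega>0$. Then
\[
\frac1S\tr(M(\lambda_\n)+\omega)^{-1}\longrightarrow\sum_{i=1}^k\epsilon_i\int_{\T^{k-1}}\tr(G_i(y,\lambda)+\omega)^{-1}dy .
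\]
If $F$ has a symmetry, then also $S^{-1}\tr U(M(\lambda_\n)+\omega)^{-1}\to0$.
\end{lemma}

\begin{proof}
Let $E=I$ or $E=U$, and let $W$ be the claimed limit. Put
\[
\tau_\n(X)=\frac1S\tr E(X+\omega)^{-1},\qquad W_\n(s)=\tau_\n\big(M(\lambda_\n+hs)\big).
\]
Let $\chi$ be the diagonal operator on $\mathcal B$ that equals $\chi_i$ on the lines in direction $i$ if $\epsilon_i>0$, and vanishes on them if $\epsilon_i=0$. For large $\n$, replacing $M$ by $\chi M\chi$ is a perturbation of rank $O(\delta S)$. Let $L\ge2$ be a further parameter. We write $a_\n\approx a'_\n$ if
\[
\limsup_\n|a_\n-a'_\n|\le C\delta+C_\delta L^{-1/2},
\]
where $C$ is independent of $\delta$ and $L$, and $C_\delta$ is independent of $L$.

\emph{Step 1. Functions without sharp peaks.}
Suppose that, on every line $\ell$ where $\chi\ne0$, the function $R$ satisfies
\begin{equation}\label{eq:tail}
\operatorname{Var}R\le\frac{C_\delta}{hL},\qquad\sum_{\theta\in\ell}\|R(\theta)\|^2\le\frac{C_\delta}{h^2L},\qquad\sup\|R\|\le\frac{C_\delta}{hL}.
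\end{equation}
Here the variation and the supremum are taken over the whole circle, and the sum is over its grid points. The diagonal block in \eqref{eq:blocks} is a Riemann sum, and it differs from $\int v_iv_i^*\otimes R\,d\theta_i$ by at most $C_\delta/L$. Each point of $\ell$ lies on $k-1$ other lines, so the squared norms of the other blocks in the row of $\ell$ add up to at most $C_\delta/L$. Hence
\begin{equation}\label{eq:diag}
\Big\|\chi\mathcal M[R]\chi-\diag\Big(\chi^2\int v_iv_i^*\otimes R\,d\theta_i\Big)\Big\|_2^2\le\frac{C_\delta S}L .
\end{equation}

\emph{Step 2. Imaginary shifts.}
Let $R=(F-(\lambda_\n+\iota Lh)I)^{-1}$. On a line where $\chi\ne0$, we have $\|R\|\le C_\delta/(h(L+|t|))$ on the arcs of $K_i$, and $\|R\|\le C_\delta$ elsewhere. Moreover $\|\partial_iR\|\le C\|R\|^2$. Since $\epsilon_i>0$, the line has $O(1/h)$ grid points, and the values of $t$ at those on one arc are uniformly separated. So \eqref{eq:tail} holds for large $\n$. By \eqref{eq:diag} and Lemmas \ref{lem:G} and \ref{lem:acs},
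\begin{equation}\label{eq:imag}
W_\n(\iota L)\approx\tau_\n\big(\diag(\chi^2G_i(y,\lambda))\big)\approx W .
\end{equation}
For $E=I$ the last step is the convergence of Riemann sums. For $E=U$ it holds because only the lines $\ell=-\ell$ contribute and $S\to\infty$.

\emph{Step 3. Real shifts: reduction to a sparse matrix.}
Let $s\in\R$ be such that $\zeta=\lambda_\n+hs$ is never an eigenvalue of $\mathcal C$. This allows $s=0$ and excludes only countably many $s$. Let $\varphi$ be smooth and even, equal to $1$ on $[-1,1]$, and zero outside $[-2,2]$. With $t'=t-s$, write $(F-\zeta I)^{-1}=R_0+R_1+R_2$, where
\[
R_0=\varphi(Lt')\frac{P}{ht'},\qquad R_1=\big(\varphi(t'/L)-\varphi(Lt')\big)\frac{P}{ht'}
\]
on $\bigcup_iK_i$, and $R_0=R_1=0$ elsewhere.

By \eqref{eq:mean}, for large $\n$ there are at most $C_\delta S/L$ grid points where $R_0\ne0$. This number bounds the rank of $\mathcal M[R_0]$.

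On the arcs of $K_i$, the function $R_2$ is $(1-\varphi(t'/L))P/(ht')$ plus a uniformly smooth function. So it satisfies \eqref{eq:tail}, as in Step 2. The function $\varphi(t'/L)/t'$ is odd. Using $g$ as the variable of integration, we see that the principal value of $\int v_iv_i^*\otimes(R_0+R_1)\,d\theta_i$ is $O(Lh)$. By Lemma \ref{lem:G}, it follows that $\int v_iv_i^*\otimes R_2\,d\theta_i\to\re G_i(y,\lambda)$, uniformly on the support of $\chi$. Therefore
\begin{equation}\label{eq:sparse}
W_\n(s)\approx\tau_\n(H_\n(s)),\qquad H_\n(s)=\diag\big(\chi^2\re G_i(y,\lambda)\big)+\chi\mathcal M[R_1]\chi .
\end{equation}

For fixed $\delta$ and $L$, each line where $\chi\ne0$ contains a bounded number of grid points with $R_1\ne0$. So each block row of the Hermitian matrix $H_\n(s)$ has a bounded number of nonzero blocks, all of bounded norm. In particular $\|H_\n(s)\|$ is bounded.

\emph{Step 4. Real shifts: the moments.}
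We claim that, for each integer $e\ge0$,
\begin{equation}\label{eq:moments}
\tr EH_\n(s)^e-\tr EH_\n(0)^e=o(S).
\end{equation}
Expand the power, and consider a term with $q$ factors $\chi\mathcal M[R_1]\chi$. If $q=0$, it does not depend on $s$. If $q\ge1$, its trace is a sum over lines $\ell_1,\dots,\ell_{q+1}$ and points $\theta^j\in\ell_j\cap\ell_{j+1}$. These are subject to $\ell_{q+1}=\ell_1$ if $E=I$, and to $\ell_{q+1}=-\ell_1$ if $E=U$.

Fix the directions $i_j$ of the lines $\ell_j$. They all have $\epsilon_{i_j}>0$, and $i_{q+1}=i_1$. The sum then runs over grid chains of type $(i_1,\dots,i_q)$. By \eqref{eq:blocks}, the summand has the form
\[
\Psi\big(x,t(x)-s\mathbf 1\big)\prod_{j=1}^q\frac1{hm_{i_j}},
\]
with $\Psi$ independent of $\n$ and $s$. For large $\n$ we may insert, at each $\theta^j$, a smooth cutoff in $g$ that is supported in $(\lambda-\eta,\lambda+\eta)$ and equals $1$ near $\lambda$. Together with the factors $\chi_{i_j}(\theta^j)$, this makes $\Psi$ a function as in Lemma \ref{lem:shift}.

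It remains to express the condition $\ell_{q+1}=\pm\ell_1$, which says that $\theta^q_l=\pm y_l$ for all $l\ne i_1$. In the directions with $\epsilon_l>0$, the mesh is at least a constant times $h$. So the indicator of these equalities is $b(\Lambda x/h)$ for a fixed integer matrix $\Lambda$ and a fixed bump function $b$. In a direction with $\epsilon_l=0$ we always have $\theta^q_l=y_l$. The condition is then void for $E=I$. For $E=U$ it forces $y_l\in\{0,\pi\}$, which leaves $o(S)$ lines $\ell_1$, each with a bounded contribution.

There are $N(\m)m_{i_1}^{-1}\prod_jm_{i_j}$ grid chains. So each of our finitely many sums is either $o(S)$ or equal to $(N(\m)/m_{i_1})Z_\n(s)$, and Lemma \ref{lem:shift} gives \eqref{eq:moments}.

Approximating $1/(x+\omega)$ by polynomials on a bounded interval, we get $\tau_\n(H_\n(s))-\tau_\n(H_\n(0))\to0$. Now let $L\to\infty$ and then $\delta\to0$ in \eqref{eq:sparse}. This gives $W_\n(s)-W_\n(0)\to0$ for almost every real $s$.

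\emph{Step 5. Conclusion.}
The functions $W_\n$ are rational and uniformly bounded in the upper half-plane. By the Poisson formula, Step 4, and dominated convergence,
\[
W_\n(\iota L)=\frac1\pi\int_\R W_\n(s)\frac{L\,ds}{s^2+L^2}=W_\n(0)+o(1).
\]
By \eqref{eq:imag}, $W_\n(0)\approx W$. Letting $L\to\infty$ and then $\delta\to0$ proves the lemma.
\end{proof}

We call $\lambda\in\R$ \emph{admissible} for $F$ if it is nondegenerate and nonresonant, and $G_i(y,\lambda)$ is invertible for almost every $y$ and every $i$.

\begin{theorem}\label{thm:main}
Let $k\ge2$, and let $F$ be a $k$-variate Hermitian matrix-valued trigonometric polynomial.
\begin{enumerate}
\item If $\lambda$ is admissible, $\n\to\infty$, and $\lambda_\n\to\lambda$, then
\begin{equation}\label{eq:main}
\frac{\nu(T_\n[F],\lambda_\n)}{N(\n)}=\rho_F(\lambda_\n)+\sum_{i=1}^k\frac{\beta_i(\lambda)}{n_i}+o(h).
\end{equation}
If $F$ has a symmetry, the same formula holds for $T^\pm_\n[F]$, with the right side divided by $2$.
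\item If $F$ has at most one degenerate value, then all real $\lambda$ outside a countable set are admissible.
\end{enumerate}
\end{theorem}

\begin{proof}
The second claim follows from Theorem \ref{thm:mono} and Lemma \ref{lem:G}.

For the first, it suffices to treat sequences along which the limits $\epsilon_i$ exist. The counting functions and $\rho_F$ are continuous from the left. After decreasing $\lambda_\n$ slightly, we may therefore assume that it is an eigenvalue of neither $\mathcal C$ nor $T_\n[F]$.

The block of $(\mathcal C-\lambda_\n I)^{-1}$ on the complement of the box is the inverse of the Schur complement of $T_\n[F]-\lambda_\n I$. The map $B$ is onto the space of vectors supported in that complement. So $M(\lambda_\n)$ has as many negative eigenvalues as the Schur complement, and additivity of inertia gives
\begin{equation}\label{eq:inertia}
\nu(T_\n[F],\lambda_\n)=\nu(\mathcal C,\lambda_\n)-\nu(M(\lambda_\n),0).
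\end{equation}

For $\im\gamma\ge0$, let $\varpi_\gamma$ be the Cauchy distribution with centre $\re\gamma$ and width $\im\gamma$, which is a point mass if $\gamma$ is real. Then
\[
\int_\R\frac{d\varpi_\gamma(x)}{x+\omega}=\frac1{\gamma+\omega}\quad(\im\omega>0),\qquad \varpi_\gamma((-\infty,0))=\frac{\arg\gamma}\pi\quad(\gamma\ne0).
\]
Put $\varpi=\sum_i\epsilon_i\int\sum_\gamma\varpi_\gamma\,dy$, where $\gamma$ runs through the eigenvalues of $G_i(y,\lambda)$. Consider the eigenvalue counting measure of $M(\lambda_\n)$, divided by $S$. By Lemma \ref{lem:bdry}, its Stieltjes transform converges to that of $\varpi$. Its total mass converges to $p\sum_ir_i\epsilon_i$, which is the mass of $\varpi$. So it converges weakly to $\varpi$. By admissibility, $\varpi$ has no atom at $0$. Hence, by \eqref{eq:beta},
\[
\nu(M(\lambda_\n),0)=N(\m)\sum_i\frac{r_i\rho_F(\lambda)-\beta_i(\lambda)}{m_i}+o(S).
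\]

The function $\rho_F$ is continuous at $\lambda$, because $D(\cdot,\lambda)\not\equiv0$. Also $N(\m)=N(\n)(1+\sum_ir_i/n_i+O(h^2))$. Combining these facts with \eqref{eq:inertia} and Lemma \ref{lem:circ} gives \eqref{eq:main}.

If $F$ has a symmetry, then \eqref{eq:inertia} holds on each of the two eigenspaces of the involution. The involution exchanges the frequencies $\theta$ and $-\theta$, so each eigenspace carries $\frac12\nu(\mathcal C,\lambda_\n)+O(1)$ of the eigenvalues counted by $\nu(\mathcal C,\lambda_\n)$. The projections in $\mathcal B$ are $(I\pm U)/2$, and $\tr U=O(1)$. By the second part of Lemma \ref{lem:bdry}, the limit measure on each eigenspace is $\varpi/2$. This proves the formula for $T^\pm_\n[F]$.
\end{proof}

\begin{theorem}\label{thm:flip}
Let $k\ge2$, and let $f$ be a $k$-variate trigonometric polynomial with real Fourier coefficients. Suppose that $|f|^2$ has at most one degenerate value. With $F$ as in \eqref{eq:dil}, let $\rho=\rho_F/2$, which is the distribution function of $\pm|f|$, and let $b_i=\beta_i/2$. Then all real $\lambda$ outside a countable set are admissible for $F$. For these $\lambda$, and for all $\n\to\infty$ and $\lambda_\n\to\lambda$,
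\[
\frac{\nu(Y_\n T_\n[f],\lambda_\n)}{N(\n)}=\rho(\lambda_\n)+\sum_{i=1}^k\frac{b_i(\lambda)}{n_i}+o(h).
\]
\end{theorem}

\begin{proof}
Here $D=\mu^2-|f|^2$. Thus $\lambda$ is nondegenerate for $F$ exactly when $\lambda^2$ is nondegenerate for $|f|^2$. The families of chains of $F$ are $X(y,\mu^2)$, where $X$ is a family of $|f|^2$. So $\lambda$ is nonresonant for $F$ whenever $\lambda^2$ is nonresonant for $|f|^2$. Theorem \ref{thm:mono} for $|f|^2$ and Lemma \ref{lem:G} for $F$ give the first claim. The formula follows from Lemma \ref{lem:dil} and the first part of Theorem \ref{thm:main}.
\end{proof}

Since the threshold is allowed to move with $\n$, the counting law can be inverted.

\begin{corollary}\label{cor:eig}
Let $A_\n=Y_\n T_\n[f]$, with $f,\rho,b_i$ as in Theorem \ref{thm:flip}. Alternatively, let $A_\n=T_\n[F]$, $\rho=\rho_F$, and $b_i=\beta_i$, where $F$ has at most one degenerate value. Sort the eigenvalues increasingly, and put $N=N(\n)$ and $\rho^\dagger(u)=\inf\{\lambda:\rho(\lambda)\ge u\}$.
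\begin{enumerate}
\item Let $\lambda$ be admissible, and let $\rho$ be $C^1$ near $\lambda$ with $\rho'(\lambda)>0$. If $j=j(\n)$ and $j/N\to\rho(\lambda)$, then
\begin{equation}\label{eq:eig}
\lambda_j(A_\n)=\rho^\dagger\Big(\frac jN\Big)-\frac1{\rho'(\lambda)}\sum_{i=1}^k\frac{b_i(\lambda)}{n_i}+o(h).
\end{equation}
\item The error of the sampling approximation, summed over all eigenvalues, satisfies
\[
\frac1N\sum_j\Big|\lambda_j(A_\n)-\rho^\dagger\Big(\frac jN\Big)\Big|=\int_\R\Big|\sum_{i=1}^k\frac{b_i(\lambda)}{n_i}\Big|\,d\lambda+o(h).
\]
\end{enumerate}
\end{corollary}

\begin{proof}
Let $\mu_\n$ be the sum of the first two terms on the right of \eqref{eq:eig}. For $\delta>0$ the counting law gives
\[
\nu(A_\n,\mu_\n\pm\delta h)=j\pm\delta\rho'(\lambda)Nh+o(Nh).
\]
So $|\lambda_j(A_\n)-\mu_\n|\le\delta h$ for large $\n$, which proves the first claim.

The left side of the second claim differs by $O(1/N)=o(h)$ from the area $\int|\nu(A_\n,\lambda)/N-\rho(\lambda)|\,d\lambda$ between the two graphs. The integrand vanishes outside a fixed interval. By Cauchy interlacing and the first claim of Lemma \ref{lem:circ}, it is $O(h)$ uniformly in $\lambda$. The result follows from the counting law and dominated convergence.
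\end{proof}

For $Y_\n T_\n[f]$, the condition on $\rho$ in the first claim holds whenever $\lambda^2$ is a regular value of $|f|^2$ in its range. A trigonometric polynomial has finitely many critical values. Hence \eqref{eq:eig} applies at all but countably many points of the range of $\pm|f|$.

\section{Further results and remarks}\label{sec:further}

We now show how to check the hypothesis. The Newton polytope of $D$ is the convex hull of the exponents of $z$ that occur in it. An \emph{edge polynomial} is the sum of the terms whose exponents lie on a given edge.

\begin{lemma}\label{lem:edge}
Suppose that $D$ depends on $z$, and that its edge polynomials are squarefree and do not involve $\mu$. Then $\mu$ is degenerate only if, for some $i$, the coefficients of the powers of $z_i$ in $D(\cdot,\mu)$ have a common factor other than a monomial.
\end{lemma}

\begin{proof}
The coefficients at the vertices do not depend on $\mu$, so (a) in Definition \ref{def:deg} holds. Suppose that $Q^2$ divides $D(\cdot,\mu)$ and that $Q$ is not a monomial. The Newton polytope of $Q$ is a Minkowski summand of that of $D$, so some linear functional attains its maximum along an edge on both. The corresponding edge polynomial of $D$ is divisible by the square of that of $Q$, which is excluded. Thus (b) holds. Finally, a factor independent of $z_i$ divides every coefficient.
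\end{proof}

Below, \emph{generic} means outside a proper algebraic subset of the real vector space of coefficients.

\begin{proposition}\label{prop:generic}
Let $k\ge2$.
\begin{enumerate}
\item Let $\mathcal S\subset\Z^k$ be a finite stencil that lies neither on a straight line nor in a hyperplane $j_i=\mathrm{const}$. For generic real coefficients supported on $\mathcal S$, the symbol $|f|^2$ has no degenerate value.
\item For every block size $p$ and every degree $(r_1,\dots,r_k)$ with all $r_i\ge1$, a generic Hermitian $F$ has no degenerate value. This also holds among the Hermitian symbols with real coefficients.
\item Let $g_1,\dots,g_k$ be nonconstant real-valued univariate trigonometric polynomials. Then $\sum_ig_i(\theta_i)$ has no degenerate value, and the only degenerate value of $\prod_ig_i(\theta_i)$ is $0$. In particular, Theorem \ref{thm:flip} applies to every separable $f=f_1\otimes\dots\otimes f_k$ with real coefficients and nonconstant $|f_i|$.
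\end{enumerate}
\end{proposition}

\begin{proof}
1. We have $|f|^2=f(z)f(1/z)$. Its Newton polytope is centrally symmetric and has dimension at least two, so no edge contains the origin. An edge polynomial is $e(z)e'(1/z)$, where $e$ and $e'$ are the parts of $f$ on two disjoint faces of its own polytope. The extreme coefficients in $z_i$ are $f_+(z)f_-(1/z)$ and $f_-(z)f_+(1/z)$, where $f_\pm$ are the extreme coefficients of $f$.

Regard the coefficients of $f$ as indeterminates. Each factor above is linear in them, so it is irreducible or a monomial in $z$. Among the two factors of an edge polynomial, and among the four factors of the extreme coefficients, the non-monomial ones are pairwise nonassociate. So the edge polynomials are squarefree and the two extreme coefficients are coprime. These properties persist as long as finitely many coefficients, discriminants, and resultants do not vanish. Now apply Lemma \ref{lem:edge}.

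2. Generically the coefficients of $F$ at the corners of the box $\prod_i[-r_i,r_i]$ are invertible. The edge polynomials and extreme coefficients of $D$ are then the determinants of those of $F$, and they do not involve $\mu$. It suffices to give, for each $i$, one real symbol whose two extreme determinants in $z_i$ are coprime and have squarefree edge polynomials of full degree.

The coefficient of $z_i^{r_i}$ in $F$ can be prescribed freely. Take it diagonal, with entries $\prod_{l\ne i}z_l^{-r_l}\prod_{j=1}^{2r_l}(z_l-c_{lj})$, where all the numbers $c_{lj}$, over all entries, are distinct and larger than $1$. The opposite coefficient has the zeros $1/c_{lj}$, so both properties hold.

3. Let $g$ be the sum or the product, and in the second case let $\mu\ne0$. A factor of $g-\mu$ independent of $z_i$ would give a line on which $g\equiv\mu$, and there is none. A repeated factor would give a hypersurface of critical points at level $\mu$. But such points satisfy $g_i'=0$ for all $i$, so there are finitely many. For the product, $0$ is degenerate by (c).
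\end{proof}

\begin{proposition}\label{prop:sharp}
For $f=1+\E^{\iota(\theta_1+\theta_2)}$, the symbol $|f|^2$ has exactly two degenerate values. Along $\n=(n,2n)$, formula \eqref{eq:intro} fails for every $\lambda\in[-2,2]$ and every choice of the numbers $b_i(\lambda)$.
\end{proposition}

\begin{proof}
Up to a monomial, $|f|^2-\mu=(z_1z_2-u)(z_1z_2-1/u)$, where $u+1/u=\mu-2$. So the degenerate values are $0$ and $4$.

The matrix $T_\n[f]$ splits along the diagonals of the box. There are $n+1$ diagonals of length $n$, and each carries the matrix $T_n[1+\E^{\iota\theta}]$. Its singular values are $2\cos\frac{j\pi}{2n+1}$, $1\le j\le n$. The matrix $Y_\n$ exchanges these diagonals in pairs, with at most one exception. Hence each number $\pm2\cos\frac{j\pi}{2n+1}$ is an eigenvalue of $Y_\n T_\n[f]$ of multiplicity at least $n/2$.

The counting function thus has jumps of size at least $N(\n)h/6$ at points that tend to $\lambda$. Since $\rho$ is continuous, \eqref{eq:intro} cannot hold on both sides of these jumps.
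\end{proof}

\begin{remark}
Exceptional thresholds can occur even when there is no degenerate value. For $F=\cos\theta_1+\cos\theta_2$ and $\n=(n,n)$, the number $0$ is an eigenvalue of $T_\n[F]$ of multiplicity $n$. So \eqref{eq:main} fails at $\lambda=0$.
\end{remark}

\section{Examples}\label{sec:ex}

We apply Theorem \ref{thm:flip} to three symbols used as test cases in \cite{FFS,MP2}. All computations are exact.

\begin{example}
Let $f=4+\E^{\iota\theta_1}+\E^{\iota\theta_2}$, as in \cite[Example 1]{MP2}. The edge polynomials of $|f|^2$ are binomials. The extreme coefficients in $z_1$ are $4+z_2^{-1}$ and $4+z_2$, which are coprime, and the same holds for $z_2$. By Lemma \ref{lem:edge} there is no degenerate value.

Take $r_1=r_2=1$ and $\lambda>0$, and put $a=|4+\E^{\iota y}|$. By residues, $G_i(y,\zeta)$ is unitarily similar to
\[
\frac1{a(\xi-\xi^{-1})}\begin{bmatrix}\zeta&a+\xi\\a+\xi&\zeta\end{bmatrix},\qquad (a+\xi)(a+\xi^{-1})=\zeta^2,\quad|\xi|<1 .
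\]
If $\lambda>a+1$, this matrix is negative definite. If $\lambda<a-1$, it has one eigenvalue of each sign. In both cases the line $y$ contributes zero to \eqref{eq:beta}.

If $|\lambda-a|<1$, then $\xi=\E^{-\iota\phi}$, where $a+\E^{\iota\phi}=\lambda\E^{\iota\psi}$ and $0<\psi<\phi<\pi$. The eigenvalues have arguments $(\pi-\psi)/2$ and $\pi-\psi/2$, and the mean of $\nu(F,\lambda)$ over the line is $2-\phi/\pi$. So the line contributes
\[
\frac12-\frac{\phi-\psi}\pi=\frac1\pi\arcsin\frac{\lambda^2+1-a^2}{2\lambda}.
\]
For all $\lambda>0$ outside a countable set, we obtain
\[
\nu(Y_\n T_\n[f],\lambda)=n_1n_2\,\rho(\lambda)+\frac{n_1+n_2}{2\pi}\int_\T\arcsin\Big(\frac{\lambda^2-16-8\cos y}{2\lambda}\Big)dy+o(n_1+n_2).
\]
Here $dy$ is normalized, and the integrand is taken to be zero where the argument lies outside $[-1,1]$.
\end{example}

\begin{example}
The first test function of \cite{FFS} is a nonseparable polynomial of degree $(2,2)$, and the Newton polygon of $|f|^2$ is a hexagon. Two of its edge polynomials are binomials. Up to monomials and the substitution $z\mapsto1/z$, the others are
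\[
(3z_2^3+z_2^2+z_2+1)(z_2^4+z_2^3+2z_2^2+2z_2+1),\qquad (z_1^3+z_1^2+1)\,\Phi_5(z_1),
\]
where $\Phi_5$ is the fifth cyclotomic polynomial. The four factors are irreducible over $\mathbb Q$, and only $\Phi_5$ is self-reciprocal. So the edge polynomials are squarefree, and a common factor as in Lemma \ref{lem:edge} would divide $\Phi_5(z_1)$.

Modulo $\Phi_5$, the coefficient of $z_2^3$ in $|f|^2$ is a monomial times $(z_1^3+z_1^2+1)(z_1^4+2z_1^3-2z_1^2+3z_1+1)$, which is prime to $\Phi_5$. Hence there is no degenerate value.

The second test function of \cite{FFS}, namely $(10-3\E^{\iota\theta_1}+\E^{-\iota\theta_1})(4-3\E^{\iota\theta_2})$, is separable and is covered by Proposition \ref{prop:generic}. Corollary \ref{cor:eig} therefore applies to both functions.
\end{example}

\section{Conclusions}\label{sec:concl}

For trigonometric polynomials in at least two variables, under the hypothesis of at most one degenerate value, we have found the second term of the eigenvalue counting function of symmetrized and of Hermitian block Toeplitz matrices. The law holds outside a countable set of thresholds. Where the limiting density is continuous and positive, it gives the first correction to the individual eigenvalues. The monotonicity assumptions of the unilevel theory play no role.

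Three questions remain open. First, our algebraic hypothesis is sufficient and cannot be relaxed to two degenerate values in general, but we do not claim that it is necessary. For scalar symbols that depend on every variable, it is natural to ask whether only functions of a single linear form, such as $|f|^2$ in Proposition \ref{prop:sharp}, can violate the law on an uncountable set. By Theorem \ref{thm:main}, a positive answer would follow from nonresonance alone. Second, the proof gives no rate for the remainder $o(h)$, which a quantitative analysis of multilevel matrix-less eigensolvers would need. Third, generating functions that are not polynomials are not covered, because Theorem \ref{thm:mono} uses algebraicity.

\end{document}
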